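# THE WORST-CASE ERROR OF TRUNCATED LS SOLUTIONS FROM URV, ULV AND NEARLY BLOCK DIAGONAL ORTHOGONAL DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided orthogonal decomposition of $A$ provides an inexpensive substitute for the truncated SVD (TSVD) solution of $Ax\approx b$. We determine exactly how far apart the two solutions can be. The data are the norms of the computed solution and its residual, a lower bound $s$ for the singular values of the leading block, an upper bound $e<s$ for the norm of the trailing block, and bounds for the off-diagonal blocks. For URV and ULV decompositions the off-diagonal block may have any size. When both off-diagonal blocks are present, the result holds under an explicit restriction on their norms. The bound is computable, does not involve $\|A\|$, and is attained by matrices of order four. We also give a bound in terms of the TSVD solution and residual, attained in an explicit parameter range, and data-dependent bounds that do not require $e<s$.

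Mathematics Subject Classification: 65F20, 65F25, 15A42.

## 1. Introduction.

Truncation of the singular value decomposition (SVD) is the standard way to stabilize a numerically rank deficient least squares (LS) problem. When the SVD is too costly to compute or to update, it is often replaced by a decomposition whose middle factor is only close to block diagonal, such as Stewart's URV and ULV decompositions [14, 15]. The TSVD solution $x_k$ is then replaced by a vector $\hat x$, and one needs to know how much is lost.

The basic result is due to Fierro and Hansen [6, Theorem 4.4]; see also [7]. Let $s$ be the smallest singular value of the leading block of the middle factor. Let $f$, $h$ and $e$ be the norms of its upper right, lower left and trailing blocks. For $fh=0$ and $e<s$, their theorem reads

$$
\frac{\|x_k-\hat x\|}{\|x_k\|}\le\Big(1+\Psi\frac fs\Big)\sin\theta+\Psi\,\frac{\|b-Ax_k\|}{\|Ax_k\|}\,\sin\phi,\qquad \Psi=\frac{\|A\|}{s}.\tag{1}
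$$

Here $\theta$ and $\phi$ are the errors in the right and left subspaces, which are in turn bounded by means of $s,f,h,e$. (In [6] the last denominator is printed as $\|b\|$. We explain the change in §4.3.)

Much is known about the angles. For triangular factors they were studied by Mathias and Stewart [12] and Fierro and Bunch [5]. For four blocks, Cai and Zhang [3] proved that

$$
\sin\theta\le\frac{sf+eh}{s^2-e^2-\min(f,h)^2}
$$

when the denominator is positive, and gave lower bounds that match up to a constant factor. For off-diagonal perturbations of self-adjoint operators, sharp bounds are due to Davis and Kahan [4], Motovilov and Selin [13], and Albeverio and Motovilov [1]. As for solutions, Foster [8] compared truncated UTV and TSVD solutions as estimates of an underlying exact solution. We know of no result that gives the largest possible value of $\|x_k-\hat x\|$.

Our purpose is to find this value. Sharp angle bounds do not suffice for a sharp computable bound, because the residual is amplified by a block of the truncated pseudoinverse, and this block depends jointly on singular vectors and singular values. We solve the extremal problem for that block and obtain

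$$
\|x_k-\hat x\|^2\le\sin^2\bar\theta\,\|\hat x\|^2+\bar\beta^{\,2}\,\|b-A\hat x\|^2 ,
$$

where $\bar\theta$ and $\bar\beta$ are explicit functions of $s,f,h,e$. Equality is possible for all values of the two norms on the right (Theorem 4.3). This covers every URV and ULV decomposition with $e<s$, which is the entire hypothesis of (1). It also covers nontriangular decompositions under a restriction that holds, for example, if $\max(f,h)^2+e^2\le s^2/2$. Outside that restriction we do not determine the exact value for nontriangular decompositions.

The paper proceeds as follows. In §2 we recall the TSVD solution. In §3 we describe the decompositions and a family of $2\times2$ matrices. The worst-case analysis is in §4, which also contains a sharpened form of (1). In §5 we give bounds that use more information about $b$ and do not assume $e<s$.

All norms are 2-norms, $\mathcal R(C)$ is the range of $C$, and $t_+=\max(t,0)$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite.

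## 2. Truncated SVD Solutions.

Let $A\in\mathbb R^{m\times n}$, $m\ge n$, have singular values $\sigma_1\ge\dots\ge\sigma_n$ and singular vectors $u_i,v_i$. Fix $1\le k<n$. If $\sigma_k>\sigma_{k+1}$, then the truncated pseudoinverse, the TSVD solution and its residual are

$$
A_k^\dagger=\sum_{i\le k}\sigma_i^{-1}v_iu_i^T,\qquad x_k=A_k^\dagger b,\qquad r_k=b-Ax_k .
$$

The matrices $P=A_k^\dagger A$ and $Q=AA_k^\dagger$ are the orthogonal projectors onto the dominant right and left singular subspaces, and $QA=AP$.

## 3. Two-Sided Orthogonal Decompositions.

Consider a decomposition

$$
A=\hat U\,T\,\hat V^T,\qquad T=\begin{bmatrix}M&F\\H&E\end{bmatrix},
$$

where $\hat U$ and $\hat V$ are orthogonal and $M$ is $k\times k$ and nonsingular. A URV decomposition has $H=0$, and a ULV decomposition has $F=0$. If $\hat U_1$ and $\hat V_1$ consist of the first $k$ columns of $\hat U$ and $\hat V$, then the truncated solution and its residual are

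$$
\hat x=\hat V_1M^{-1}\hat U_1^Tb,\qquad \hat r=b-A\hat x .
$$

In the triangular cases these are the solutions $x_{URV}$ and $x_{ULV}$ of [6].

By orthogonal invariance we take $\hat U=I$, $\hat V=I$ and $A=T$. Subscripts 1 and 2 refer to the partition of $T$. Thus $\hat x_1=M^{-1}b_1$, $\hat x_2=0$ and $\hat r_1=0$.

Let $\mathcal C$ be the class of partitioned matrices, of all sizes, such that

$$
\sigma_{\min}(M)\ge s>0,\qquad\|F\|\le f,\qquad\|H\|\le h,\qquad\|E\|\le e.\tag{2}
$$

Until the end of §4 we assume, as in [3], that

$$
e^2+\min(f,h)^2<s^2.\tag{3}
$$

For $fh=0$ this says that $e<s$. By interlacing, $\sigma_k\ge\sigma_{\min}(M)$, while $\sigma_{k+1}$ is at most the norm of the second block row, and of the second block column. Hence

$$
\sigma_k\ge s>\sqrt{e^2+\min(f,h)^2}\ge\sigma_{k+1},\tag{4}
$$

and $x_k$ is well defined.

The largest principal angles $\theta,\phi\in[0,\pi/2]$ between the computed and the exact subspaces satisfy

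$$
\sin^2\theta=\|P_{22}\|=\|I-P_{11}\|,\qquad \sin^2\phi=\|Q_{22}\|=\|I-Q_{11}\|.
$$

Consequently $\|x_2\|\le\|x\|\sin\theta$ for $x\in\mathcal R(P)$, and $\|r_1\|\le\|r\|\sin\phi$ for $r\in\mathcal R(I-Q)$. Since $Q_{21}Q_{12}=Q_{22}-Q_{22}^2$, we also have

$$
2\|Q_{12}\|\le\sin\big(2\min(\phi,\pi/4)\big).\tag{5}
$$

Our bounds are expressed through the matrices

$$
K(p,q)=\begin{bmatrix}s&p\\q&e\end{bmatrix},\qquad p,q\ge0 .
$$

The singular values of $K(p,q)$ are $\sigma>|\sigma'|$, where $\sigma\pm\sigma'=\sqrt{(s\pm e)^2+(p\mp q)^2}$. The dominant right and left singular vectors are $(\cos\Theta,\sin\Theta)^T$ and $(\cos\Phi,\sin\Phi)^T$, where

$$
\Theta(p,q)=\frac12\Big(\arctan\frac{p+q}{s-e}+\arctan\frac{p-q}{s+e}\Big),\qquad\Phi(p,q)=\Theta(q,p).
$$

In other words,

$$
\begin{aligned}
\sigma\cos\Phi&=s\cos\Theta+p\sin\Theta,&\qquad\sigma\sin\Phi&=q\cos\Theta+e\sin\Theta,\\
\sigma\cos\Theta&=s\cos\Phi+q\sin\Phi,&\sigma\sin\Theta&=p\cos\Phi+e\sin\Phi .
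\end{aligned}\tag{6}
$$

Both angles lie in $[0,\pi/2)$, and $\Theta$ increases strictly to $\pi/2$ as $p\to\infty$. The norm $\sigma=\sigma(p,q)\ge s$ is nondecreasing in $p$ and $q$, because $K(p,q)$ has nonnegative entries.

Put $D=\sigma^2-\sigma'^2$ and

$$
\Delta(p,q)=e\,(s^2-e^2-p^2-q^2)-2spq .
$$

The addition formulas give

$$
D\cos2\Theta=s^2-e^2-p^2+q^2,\qquad D\sin2\Theta=2(sp+eq),\tag{7}
$$

and the same for $\Phi$ with $p$ and $q$ exchanged. By substitution and differentiation,

$$
s\sin2\Theta-p\cos2\Theta=p\cos2\Phi+e\sin2\Phi,\qquad e\cos2\Phi-p\sin2\Phi=\frac\Delta D,\tag{8}
$$

$$
\frac{\partial\Theta}{\partial q}=\frac{\partial\Phi}{\partial p}=\frac{\Delta}{D^2}.\tag{9}
$$

We can now define the constants that appear in the bounds:

$$
\begin{aligned}
\bar\theta&=\max_{0\le q\le h}\Theta(f,q)&&\text{if }h=0\text{ or }f^2+e^2\le s^2,\text{ and }\bar\theta=\pi/2\text{ otherwise},\\
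\bar\phi&=\max_{0\le p\le f}\Phi(p,h)&&\text{if }f=0\text{ or }h^2+e^2\le s^2,\text{ and }\bar\phi=\pi/2\text{ otherwise},\\
\bar\beta&=\max_{0\le p\le f,\ 0\le q\le h}\beta(p,q),&&\text{where }\beta(p,q)=\sin\Phi(p,q)/\sigma(p,q).
\end{aligned}
$$

By (7), $f^2+e^2\le s^2$ implies $\bar\theta\le\pi/4$, and $h^2+e^2\le s^2$ implies $\bar\phi\le\pi/4$. If $\Delta(f,h)\ge0$, then either $f^2+h^2+e^2\le s^2$ or $e=fh=0$. Since $\Delta$ is nonincreasing in both variables, (9) shows that

$$
\Delta(f,h)\ge0\quad\Longrightarrow\quad\bar\theta=\Theta(f,h),\quad\bar\phi=\Phi(f,h).\tag{10}
$$

## 4. Worst-Case Approximation Properties.

We first prove an auxiliary bound for the subspace angles. Next we bound the part of $A_k^\dagger$ that acts on the residual. The two results are then applied to the solutions.

### 4.1. Approximate Subspaces.

For $f=h$, the next lemma follows from [13, Theorem 5.3] applied to the symmetric matrix with off-diagonal blocks $T$ and $T^T$. We need $f$ and $h$ to be independent, so we give a proof. The use of reflections goes back to [4], and an involution technique is also the basis of [13].

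LEMMA 4.1. *If (3) holds and $T\in\mathcal C$, then $\theta\le\bar\theta$ and $\phi\le\bar\phi$.*

*Proof.* Nothing below uses $m\ge n$, and transposition exchanges $(\theta,f)$ with $(\phi,h)$. It is therefore enough to bound $\theta$. Let $T_t$, $0\le t\le1$, be obtained by multiplying $F$ and $H$ by $t$. By (4), its projectors and angles are continuous in $t$, and the angles vanish at $t=0$.

If $0<\theta<\pi/2$, let $d$ be a unit eigenvector of $P_{22}$ for the eigenvalue $\sin^2\theta$, and put $c=P_{12}d/(\sin\theta\cos\theta)$. From $P^2=P$ we get

$$
\|c\|=1,\qquad P_{11}c=\cos^2\theta\;c,\qquad P_{21}c=\sin\theta\cos\theta\;d .
$$

*Case 1: $f^2+e^2\le s^2$.* For $0\le\eta\le1$ define

$$
g(\eta)=s\eta-f\sqrt{1-\eta^2},\qquad w(\eta)=e\eta+f\sqrt{1-\eta^2}.
$$

The matrix $J=2Q-I$ is symmetric and orthogonal, and $T(2P-I)=JT$. Apply this identity to the vector with blocks $0$ and $d$. The first block of the result is

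$$
\sin2\theta\,Mc-\cos2\theta\,Fd=J_{11}Fd+J_{12}Ed .
$$

Take the inner product with $a=Mc/\|Mc\|$. With $\eta=\|J_{21}a\|$ we have $\|J_{11}a\|=\sqrt{1-\eta^2}$. Hence, whenever $\theta\le\pi/4$,

$$
g(\sin2\theta)\le w(\eta)\le\sqrt{f^2+e^2}\quad\text{for some }0\le\eta\le2\|Q_{12}\|.\tag{11}
$$

(For $\theta=0$ take $\eta=0$.) For $t<1$ we have $s>\sqrt{t^2f^2+e^2}$, so (11), with $tf$ in place of $f$, shows that the angle of $T_t$ cannot equal $\pi/4$. By continuity, $\theta\le\pi/4$.

Suppose that $\Delta(f,h)\le0$. Since $\Delta(f,0)\ge0$, there is a smallest $q\in[0,h]$ with $\Delta(f,q)=0$, and it satisfies $q\le s$. At $(f,q)$, (7) gives

$$
D(f\cos2\Phi+e\sin2\Phi)=f(s^2+e^2+f^2-q^2)+2seq\ge0 .
$$

Moreover $e\cos2\Phi-f\sin2\Phi=0$, so $f\cos2\Phi+e\sin2\Phi=\sqrt{f^2+e^2}$. By (8) this number is $g(\sin2\Theta)$. As $g$ is strictly increasing, (11) yields $\theta\le\Theta(f,q)\le\bar\theta$.

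Suppose instead that $\Delta(f,h)>0$. Then $f^2+h^2+e^2<s^2$, so $\phi\le\pi/4$ as well, and $\eta\le\sin2\phi$ by (5). Evaluate $\Theta$ and $\Phi$ at $(f,h)$; both are less than $\pi/4$. By (8), $g(\sin2\Theta)=w(\sin2\Phi)$, and the slope of the concave function $w$ at $\sin2\Phi$ lies in $(0,e]$. The slope of $g$ is at least $s$. Therefore (11) gives

$$
s(\sin2\theta-\sin2\Theta)_+\le e(\sin2\phi-\sin2\Phi)_+ .
$$

The transposed inequality also holds. Since $e<s$, both positive parts vanish.

*Case 2: $h=0$.* The first block column of $QT=TP$ reads

$$
Q_{11}M=MP_{11}+FP_{21},\qquad Q_{21}M=EP_{21}.\tag{12}
$$

Put $Y=I-Q_{11}$ and $Z=M^TYM/s^2$. Since $Y-Y^2=Q_{12}Q_{21}$, we have $M^T(Y-Y^2)M\preceq e^2P_{12}P_{21}$. Also, $M^TY^2M=s^4Z(M^TM)^{-1}Z\preceq s^2Z^2$. It follows that

$$
(I-2Z)^2\succeq I-4(e/s)^2P_{12}P_{21}\succeq(1-e^2/s^2)I .
$$

This holds for every $T_t$, and $Z=0$ at $t=0$, so $I-2Z$ is positive definite. The square root preserves the order of positive semidefinite matrices [2, Chapter V]. Hence, if $0<\theta<\pi/2$,

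$$
1-2c^TZc\ge\gamma:=\sqrt{1-(e/s)^2\sin^22\theta}\ \ge|\cos2\theta| .
$$

The first equation in (12) gives $\sin2\theta\,Fd=2\sin^2\theta\,Mc-2YMc$. Take the inner product with $Mc$ and write $\mu=\|Mc\|\ge s$. Then

$$
f\mu\sin2\theta\ge\mu^2(1-\cos2\theta)-s^2(1-\gamma)\ge\mu^2(\gamma-\cos2\theta).
$$

Thus $f\sin2\theta+s\cos2\theta\ge s\gamma$. Squaring and dividing by $\sin2\theta$, we obtain

$$
2sf\cos2\theta\ge(s^2-e^2-f^2)\sin2\theta .
$$

By (7) this says that $\sin(2\Theta(f,0)-2\theta)\ge0$, so $\theta\le\Theta(f,0)$. The same argument shows that no $T_t$ has its angle in $(\Theta(f,0),\pi/2)$. By continuity, $\theta=\pi/2$ is excluded too. □

### 4.2. Amplification of the Residual.

Since $\hat r_1=0$, the residual is acted on only by the last $m-k$ columns of $A_k^\dagger$, which we denote by

$$
N=A_k^\dagger\begin{bmatrix}0\\I\end{bmatrix}.
$$

For $T=K(p,q)$ we have $\|N\|=\beta(p,q)$. The angle bound gives only $\|N\|\le\sin\bar\phi/s$. It ignores the fact that the off-diagonal blocks, in rotating a dominant singular vector, also change its singular value. The next theorem accounts for both effects.

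THEOREM 4.2. ***(Sharp Bound for the Pseudoinverse Block)*** *Assume (3) and one of the following conditions:*

(a) $f=0$;

(b) $h=0$;

(c) *$f^2+e^2\le s^2$, and $h\cos\chi+e\sin\chi\le s/\sqrt2$ for $0\le\chi\le\bar\theta$.*

*Then $\max_{T\in\mathcal C}\|N\|=\bar\beta$.*

*Proof.* The value $\bar\beta$ is attained by some $K(p,q)\in\mathcal C$. We must show that $\nu=\|N\|\le\bar\beta$ for every $T\in\mathcal C$, and we may assume $\nu>0$.

Choose unit vectors $x,z$ with $Nz=\nu x$ and $N^Tx=\nu z$. Then $x\in\mathcal R(P)$. Put $y=Tx$ and $a=(A_k^\dagger)^Tx$, so that

$$
\nu y=Q\begin{bmatrix}0\\z\end{bmatrix},\qquad T^Ta=x,\qquad a_2=\nu z,\qquad a^Ty=1.\tag{13}
$$

Define angles $\chi\in[0,\theta]$ and $\psi\in[0,\phi]$ by

$$
\sin\chi=\|x_2\|,\qquad\sin^2\psi=z^TQ_{22}z,
$$

and let $\kappa=\kappa(\chi)=h\cos\chi+e\sin\chi$. By (13),

$$
\sin^2\psi=\nu^2\|y\|^2=\nu z^Ty_2=\nu z^T(Hx_1+Ex_2).\tag{14}
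$$

Since $\|y\|\ge\sigma_k\ge s$, it follows that

$$
0<s^2\nu^2\le\sin^2\psi\le\nu\kappa.\tag{15}
$$

Next, $a_1^Ty_1=1-\nu z^Ty_2=\cos^2\psi$, whereas

$$
\nu^2\|y_1\|^2=\sin^2\psi-\|Q_{22}z\|^2\le\sin^2\psi\cos^2\psi .
$$

The Cauchy–Schwarz inequality gives $\|a_1\|\ge\nu\cot\psi$. The first block of $T^Ta=x$ then yields

$$
s\nu\cot\psi\le\|M^Ta_1\|=\|x_1-\nu H^Tz\|.\tag{16}
$$

*Case* (a). Put $h_0=\min(h,\sqrt{s^2-e^2})$ and evaluate $\Theta,\Phi,\sigma$ at $(0,h_0)$. By (7) and (9), $\Theta=\bar\theta$ and $\Phi=\min(\bar\phi,\pi/4)$. As $F=0$, (13) gives $\nu Mx_1=Q_{12}z$. By Lemma 4.1 and (5),

$$
\nu s\cos\Theta\le\nu\|Mx_1\|\le\sin\Phi\cos\Phi .
$$

Since $s\cos\Theta=\sigma\cos\Phi$ by (6), we conclude that $\nu\le\beta(0,h_0)$.

*Case* (b). By Lemma 4.1, $\chi\le\Theta(f,0)$ and $\psi\le\pi/4$. Choose $p\in[0,f]$ with $\Theta(p,0)=\chi$, and evaluate $\Phi$ and $\sigma$ at $(p,0)$. Then $\Phi\le\pi/4$, and (6) gives

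$$
\sigma\cos\chi=s\cos\Phi,\qquad\sigma\sin\Phi=e\sin\chi .
$$

Inequalities (16) and (15) become $s\nu\cot\psi\le\cos\chi$ and $\sin^2\psi\le\nu e\sin\chi$. Multiplying them, we get

$$
s\sin\psi\cos\psi\le e\sin\chi\cos\chi=s\sin\Phi\cos\Phi .
$$

Hence $\psi\le\Phi$, and $\nu\le\cos\chi\tan\Phi/s=\beta(p,0)$.

*Case* (c). By (14), $\nu z^THx_1\ge\sin^2\psi-e\nu\sin\chi$. Squaring (16) therefore gives

$$
s^2\nu^2\cot^2\psi+2\sin^2\psi\le\cos^2\chi+2e\nu\sin\chi+h^2\nu^2.\tag{17}
$$

From here on we use only (15), (17) and $\chi\le\bar\theta\le\pi/4$. We may assume that $\nu>\beta(0,h)$.

We first reduce to the case $\chi\ge\chi_0:=\Theta(0,h)$. Note that $\chi_0\le\Theta(f,h)\le\bar\theta$. By (6), $\sin\chi_0=e\beta(0,h)\le e\nu$, so the right side of (17) is nondecreasing in $\chi$ on $[0,\chi_0]$. On the same interval,

$$
\kappa'(\chi)\ge e\cos\chi_0-h\sin\chi_0=e\big(\cos\chi_0-h\beta(0,h)\big)\ge0,
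$$

because $h=\kappa(0)\le s/\sqrt2$ and $\beta(0,h)\le1/s$. Thus (15) and (17) remain true when $\chi$ is replaced by $\max(\chi,\chi_0)$. After this replacement there is a $p\ge0$ with $\Theta(p,h)=\chi$.

We next eliminate $\psi$. The function $t\mapsto s^2\nu^2(1/t-1)+2t$ decreases on $(0,s\nu/\sqrt2\,]$. By (15) and (c), $\sin^2\psi\le\nu\kappa\le s\nu/\sqrt2$. We may therefore replace $\sin^2\psi$ by $\nu\kappa$ on the left side of (17). The result is

$$
G(\nu)\ge0,\qquad\text{where}\quad G(t)=(\cos\chi-ht)^2+s^2t^2-s^2t/\kappa .
$$

Evaluate $\Phi$, $\sigma$ and $\beta$ at $(p,h)$. By (6), $\kappa=\sigma\sin\Phi$, so $\beta=\kappa/\sigma^2$. Also by (6), $\cos\chi-h\beta=s\cos\Phi/\sigma$. Hence $G(\beta)=0$.

Both $\beta$ and $\nu$ lie in $[0,\kappa/s^2]$, the latter by (15). The strictly convex function $G$ is strictly decreasing on this interval, because

$$
G'(\kappa/s^2)=2h\Big(\frac{h\kappa}{s^2}-\cos\chi\Big)+\frac{2\kappa^2-s^2}{\kappa}\le0 .
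$$

Here we used $h\kappa/s^2\le1/2<\cos\chi$ and $2\kappa^2\le s^2$. We conclude that $\nu\le\beta(p,h)$.

If $p\le f$, the proof is finished. If $p>f$, then $\Theta(f,h)<\chi\le\bar\theta$, so $\Delta(f,h)<0$ by (10). By (9), $\Phi(\cdot,h)$ then decreases on $[f,\infty)$, while $\sigma(\cdot,h)$ is nondecreasing. Therefore $\nu\le\beta(p,h)\le\beta(f,h)\le\bar\beta$. □

Given $f^2+e^2\le s^2$, condition (c) holds if $h^2+e^2\le s^2/2$, and also if $h\le(s-e)/\sqrt2$. In particular, for every $e<s$ it holds once the off-diagonal blocks are small enough.

### 4.3. Approximate TSVD Solutions.

We can now state the main result.

THEOREM 4.3. ***(Exact Worst-Case Error)*** *Assume (3) and one of the conditions* (a), (b), (c). *For every $T\in\mathcal C$ and every $b$,*

$$
\|x_k-\hat x\|^2\le\sin^2\bar\theta\,\|\hat x\|^2+\bar\beta^{\,2}\,\|\hat r\|^2.\tag{18}
$$

*For any $\xi,\rho\ge0$ there are a $4\times4$ matrix $T\in\mathcal C$ and a vector $b$ with $\|\hat x\|=\xi$ and $\|\hat r\|=\rho$ for which equality holds. In cases* (a) *and* (b) *this matrix is triangular.*

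*Proof.* From $b=T\hat x+\hat r$ we obtain $x_k-\hat x=N\hat r_2-(I-P)\hat x$. The first term lies in $\mathcal R(P)$ and the second is orthogonal to it. Hence

$$
\|x_k-\hat x\|^2=\hat x_1^T(I-P_{11})\hat x_1+\|N\hat r_2\|^2,\tag{19}
$$

and (18) follows from Lemma 4.1 and Theorem 4.2.

For equality, consider the permuted direct sum of $K(f,q)$ and $K(p',q')$,

$$
T=\left[\begin{array}{cc|cc}s&0&f&0\\0&s&0&p'\\\hline q&0&e&0\\0&q'&0&e\end{array}\right],\qquad 0\le p'\le f,\quad 0\le q,q'\le h.\tag{20}
$$

It belongs to $\mathcal C$, and by (4) each summand contributes one of its two largest singular values. Choose the parameters so that $\Theta(f,q)=\bar\theta$ and $\beta(p',q')=\bar\beta$. For $b=T(\xi,0,0,0)^T+(0,0,0,\rho)^T$ we have $\hat x=(\xi,0,0,0)^T$ and $\hat r=(0,0,0,\rho)^T$. The two terms in (19) are then $\xi^2\sin^2\bar\theta$ and $\rho^2\bar\beta^{\,2}$. □

The example can be enlarged by adding diagonal entries not less than $s$ to $M$, and zero rows and columns to $T$. Thus (18) is attained in all dimensions with $2\le k\le n-2$.

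For triangular decompositions the constants have closed forms. For ULV with $e>0$, case (a) and (6) give $\bar\beta=\sin\bar\theta/e$, so

$$
\|x_k-x_{ULV}\|\le\sin\bar\theta\,\sqrt{\|x_{ULV}\|^2+\|\hat r\|^2/e^2},\qquad\tan2\bar\theta=\frac{2eh_0}{s^2-e^2+h_0^2},
$$

where $h_0=\min(h,\sqrt{s^2-e^2})$. The worst case stops growing when $h$ reaches $\sqrt{s^2-e^2}$.

For URV, $\bar\theta=\Theta(f,0)$. Eliminating the angles from (6) gives

$$
\beta(p,0)^2=\frac{e^2(\lambda-s^2)}{\lambda(\lambda^2-s^2e^2)},\qquad\lambda=\sigma(p,0)^2 .
$$

For $e>0$, the derivative in $\lambda$ has the sign of $3s^2\lambda^2-2\lambda^3-s^4e^2$. The only zero of this cubic in $[s^2,\infty)$ is

$$
\lambda_0=s^2\Big(\tfrac12+\cos\big(\tfrac23\arcsin(e/s)\big)\Big).
$$

Hence $\bar\beta$ is obtained at $\lambda=\min(\sigma(f,0)^2,\lambda_0)$.

These formulas allow an exact comparison of the two decompositions. Give both the same $s$ and $e$ and the same off-diagonal bound $t>0$, small enough that $t^2\le s^2-e^2$ and $\sigma^2\le\lambda_0$, where $\sigma=\sigma(t,0)$. Put $\theta_0=\Theta(0,t)$ and $\theta_1=\Theta(t,0)$, so that $\theta_0<\theta_1$. The squared worst-case errors are

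$$
\text{ULV: }\ \xi^2\sin^2\theta_0+\frac{\rho^2}{\sigma^2}\sin^2\theta_1,\qquad\text{URV: }\ \xi^2\sin^2\theta_1+\frac{\rho^2}{\sigma^2}\sin^2\theta_0 .
$$

So ULV has the smaller worst case precisely when $\rho<\sigma\xi$.

If none of (a), (b), (c) holds, then (19) still gives (18) with $\sin\bar\phi/s$ in place of $\bar\beta$, but we do not know the exact worst case. In that range no high accuracy can be guaranteed, because $\mathcal C$ contains a matrix with $\sin\theta>0.3$ or $s\|N\|>0.3$. Indeed, suppose that $\sin\theta\le0.3$ throughout $\mathcal C$. Then $f^2+e^2\le s^2$ and $\sin\bar\theta\le0.3$, so the failure of (c) forces $h>0.4s$. By (6) and (7), $s\beta(0,h_0)\ge\frac12\sin2\Phi(0,h_0)>0.3$.

For a direct comparison with (1), we also bound the error in terms of $x_k$ and $r_k$.

THEOREM 4.4. ***(Error in Terms of the TSVD Solution)*** *Assume (3), let $T\in\mathcal C$, and put $\xi=\|x_k\|$, $\rho=\|r_k\|$ and*

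$$
B(\theta,\phi)=\Big(\xi^2\sin^2\theta+\frac{(f\xi\sin\theta+\rho\sin\phi)^2}{s^2}\Big)^{1/2}.
$$

*Then*

$$
\|x_k-\hat x\|\le B(\theta,\phi)\le B(\bar\theta,\bar\phi).
$$

*If $f=0$ or $\Delta(f,h)\ge0$, the last bound is attained in $\mathcal C$ for all $\xi,\rho\ge0$. In all other cases, an error of at least half this bound is attained.*

*Proof.* The first block of $b=Tx_k+r_k$ gives

$$
\hat x-x_k=\begin{bmatrix}M^{-1}\big(F(x_k)_2+(r_k)_1\big)\\-(x_k)_2\end{bmatrix}.\tag{21}
$$

Since $\|(x_k)_2\|\le\xi\sin\theta$ and $\|(r_k)_1\|\le\rho\sin\phi$, the first inequality follows. Lemma 4.1 gives the second.

Any pair $x_k\in\mathcal R(P)$, $r_k\in\mathcal R(I-Q)$ arises from the right-hand side $b=Tx_k+r_k$. If $\Delta(f,h)\ge0$, take

$$
T=K(f,h),\qquad x_k=\xi(\cos\Theta,\sin\Theta)^T,\qquad r_k=\rho(\sin\Phi,-\cos\Phi)^T .
$$

Equality follows from (10) and (21).

In general, take the matrix (20) with $q'=h$. Place $x_k$ in the first summand and $r_k$ in the second. With $\Theta=\Theta(f,q)$ and $\Phi=\Phi(p',h)$, (21) gives

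$$
\|x_k-\hat x\|^2=\Big(1+\frac{f^2}{s^2}\Big)\xi^2\sin^2\Theta+\frac{\rho^2}{s^2}\sin^2\Phi\ \ge\ \tfrac12B(\Theta,\Phi)^2 .
$$

If $f=0$, we can arrange $\Theta=\bar\theta$ and $\Phi=\bar\phi$, and the middle expression equals $B(\bar\theta,\bar\phi)^2$. In every case we can arrange $\sin\Theta\ge\sin\bar\theta/\sqrt2$: either $\bar\theta$ is attained, or $f^2+e^2>s^2$ and then $\Theta(f,0)>\pi/4$. The same holds for $\Phi$, which proves the last assertion. □

Since $\|Ax_k\|\le\|A\|\,\|x_k\|$ and $\Psi\ge1$, the quantity $B(\theta,\phi)/\xi$ never exceeds the right side of (1), and it contains no condition number. The bound $B(\bar\theta,\bar\phi)$ is attained for every ULV class, and for every URV class with $f^2+e^2\le s^2$. In the remaining URV classes the block-norm bound of [6] on the relative error exceeds 1.

The theorem also explains the denominator in (1). If $\xi\to0$ while $\rho\sin\bar\phi>0$ is fixed, the worst relative error is unbounded, although $\|r_k\|/\|b\|\le1$. The proof in [6] uses $\|b\|\le\|A\|\,\|x_k\|$, which holds in general only with $Ax_k$ in place of $b$.

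Table 1 evaluates the formulas in a few cases.

| Type | $e$ | $f$ or $h$ | $\Psi$ | Block-norm bound of [6] | Exact worst case |
|---|---|---|---|---|---|
| ULV | 0.9 | 0.1 | $10^2$ | 0.474 | 0.358 |
| ULV | 0.5 | 2 | $10^2$ | 1.33 | 0.259 |
| URV | 0.9 | 0.1 | $10^2$ | 11.0 | 0.409 |
| URV | 0.1 | 0.01 | $10^4$ | 1.12 | 0.0101 |

TABLE 1. *Bounds for the relative error $\|x_k-\hat x\|/\|x_k\|$ when $s=1$ and $r_k=0$.*

## 5. Data-Dependent Bounds Without a Gap.

Under its hypotheses, Theorem 4.3 can be improved only by using more information. Right-hand sides in applications often satisfy a discrete Picard condition [10], so that the solution is concentrated on the large singular values. Two further solves with $M$ detect this. The resulting bounds do not need (3).

The proof expands the solution of a Sylvester equation, a standard device in singular subspace perturbation theory; cf. [11, 16]. The effect of the decay of the coefficients of $b$ on truncated solutions is discussed in [8, 9].

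THEOREM 5.1. *Let $T$ satisfy (2), with no relation assumed among $s,f,h,e$. Put $y'=M^{-T}\hat x_1$, $y''=M^{-1}y'$ and $z=\hat r_2$. For all $0\le\tau<s$ and $\omega>e$,*

$$
\Big(\sum_{\sigma_i\le\tau}(v_i^T\hat x)^2\Big)^{1/2}\le\frac{f\|y'\|+\tau h\|y''\|}{1-\tau^2/s^2},\tag{22}
$$

$$
\Big(\sum_{\sigma_i\ge\omega}\Big(v_i^T\hat x-\frac{u_i^Tb}{\sigma_i}\Big)^2\Big)^{1/2}\le\frac1{\omega^2}\Big(\|H^Tz\|+\frac{\omega f+eh}{\omega^2-e^2}\,\|E^Tz\|\Big).\tag{23}
$$

*If $\sigma_{k+1}\le\tau$ and $\omega\le\sigma_k$, then $\|x_k-\hat x\|^2$ is at most the sum of the squares of the two right sides.*

*Proof.* For a given set of singular triplets, let $\Lambda$ be the diagonal matrix of singular values. Let $V$ and $U$ contain the right and left vectors, with blocks $C,S$ and $C',S'$ respectively. Then $TV=U\Lambda$ and $T^TU=V\Lambda$.

First take the triplets with $\sigma_i\le\tau$. The first block rows are $MC+FS=C'\Lambda$ and $M^TC'+H^TS'=C\Lambda$. With $W=(M^TM)^{-1}$, elimination of $C'$ gives $C=WC\Lambda^2-M^{-1}FS-WH^TS'\Lambda$. Since $\tau<s$,

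$$
C=-\sum_{j\ge0}W^j\big(M^{-1}FS+WH^TS'\Lambda\big)\Lambda^{2j}.
$$

The left side of (22) is $\|C^T\hat x_1\|$. We have $\|M^{-T}W^j\hat x_1\|\le s^{-2j}\|y'\|$ and $\|W^{j+1}\hat x_1\|\le s^{-2j}\|y''\|$. Summing the geometric series proves (22).

Now take the triplets with $\sigma_i\ge\omega$. The second block rows give $\omega\|S\|\le f+e\|S'\|$ and $\omega\|S'\|\le h+e\|S\|$. Hence $\|S\|\le(\omega f+eh)/(\omega^2-e^2)$. Inequality (23) now follows from

$$
\Lambda^{-1}U^Tb-V^T\hat x=\Lambda^{-1}U^T\hat r=\Lambda^{-2}\big(C^TH^Tz+S^TE^Tz\big).
$$

Finally, if $\sigma_{k+1}\le\tau$, then $\sigma_{k+1}<s\le\sigma_k$, so $x_k$ is defined. If also $\omega\le\sigma_k$, every coordinate of $\hat x-x_k$ in the basis $v_1,\dots,v_n$ occurs in one of the two sums. □

The theorem bounds the TSVD error whenever $\sigma_{k+1}<s$ and $e<\sigma_k$, which is weaker than (3). For $T=K(f,h)$ with $0<e<s$, $\tau=e$ and $\omega=s$, formula (7) shows that the ratio of the two sides tends to 1 in both (22) and (23) as $(f,h)\to0$.

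For a triangular decomposition with $e<s$, one may always take $\tau=e$ and $\omega=s$. Suppose that $\hat r=0$ and that $\hat x_1$ is a right singular vector of $M$ with singular value $\mu$. Then the error is at most

$$
\frac s\mu\cdot\frac{sf}{s^2-e^2}\,\|\hat x\|\quad\text{for URV},\qquad\Big(\frac s\mu\Big)^2\frac{eh}{s^2-e^2}\,\|\hat x\|\quad\text{for ULV}.
$$

These are the angle bounds of [3] multiplied by $s/\mu$ and $(s/\mu)^2$, factors that can be arbitrarily small.

## 6. Conclusion.

We have found the exact worst-case distance between the TSVD solution and the truncated solution of a two-sided orthogonal decomposition, in terms of block norms and the norms of the computed solution and residual. The result covers all URV and ULV decompositions with $e<s$, and nontriangular decompositions that satisfy (3) and condition (c). The essential step is the sharp bound for the block of $A_k^\dagger$ that acts on the residual. Two cases remain open: the exact worst case for nontriangular decompositions outside (c), and the exact value in Theorem 4.4 when $f>0$ and $\Delta(f,h)<0$, which we have determined only to within a factor of two.
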